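\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\journal{ArXiv.org}

\begin{document}
\begin{frontmatter}

\title{Time-limited Model Order Reduction under White Noise: Polynomial Cascades Nearly Match Every Finite-Memory Simulator at Fixed Degree and Tolerance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Model order reduction normally takes place inside a class of models chosen in advance. A linear system with quadratic outputs, for instance, is replaced by a smaller system of the same kind. Optimality within the class leaves open whether a completely different method could reach the same accuracy with far fewer states.

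This paper answers that question, up to polylogarithmic factors, for the mean-square error of the white-noise response on a finite time interval, at fixed degree and fixed additive tolerance. The original system may be any system with shift-invariant Wiener kernels. This includes quadratic-output systems started from rest and time-invariant nonlinear systems in steady state. The competitor may be any algorithm that carries $b$ bits from each of its $S$ time steps to the next. We prove that a stable, time-invariant cascade of linear filters with polynomial links, of degree $d$ and order $O_d(b(\log S)^{13d}\delta^{-36})$, attains the error of that algorithm up to two additive terms. One is a fraction $\delta$ of the terminal output size. The other is the part of the response that has degree above $d$ or is not resolved by the time step. The order bound is independent of the original order and of the numbers of inputs and outputs. Conversely, every cascade of order $n$ can be simulated to relative accuracy $\delta$ with $O_d(n\log(nS/\delta))$ bits. Examples show that neither quadratic-output models nor bilinear models can take the place of cascades.
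\end{abstract}

\end{frontmatter}

\section{Introduction}
A linear system with quadratic outputs (LQO system) has the form
\begin{align}
H:=\begin{cases}
\dot x(t)=Ax(t)+Bu(t),\quad x(0)=0,\\
y(t)=Cx(t)+\big[x(t)^TM_ix(t)\big]_{i=1}^p,
\end{cases}\label{lqo}
\end{align}
where $x(t)\in\mathbb{R}^N$, $u(t)\in\mathbb{R}^m$, $A$ is Hurwitz, and the matrices $M_i$ are symmetric. Such outputs describe energies, costs, and variances. Model order reduction (MOR) seeks a reduced-order model (ROM) with $n\ll N$ states and nearly the same output. In time-limited MOR, accuracy is required only on an interval $[0,\tau]$.

Zulfiqar, Xiao, Song, Uddin, and Sreeram \cite{source} formulated the time-limited $\cH_2$-optimal MOR problem for (\ref{lqo}). Their work builds on time-limited results for linear systems \cite{goyal,sinani} and on infinite-horizon results for LQO systems \cite{benner,reiter}. In these papers the ROM has the same structure as the original. Other authors use quadratic-bilinear ROMs \cite{pulch} or ROMs on quadratic manifolds \cite{padhi}. The underlying aim, however, is to reproduce the output on $[0,\tau]$ with as small a model as possible, whatever its form. It is therefore natural to ask whether there is a simple class of ROMs within which almost nothing is lost.

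To compare arbitrary methods, we need a measure of size that applies to all of them. The number of real states is unsuitable, because an unrestricted map can store many numbers in the digits of one. We count bits instead. Any model with $n$ states that is run with $w$-bit words carries $nw$ bits from one time step to the next. We place no other restriction on the competitor, which may be nonlinear, discontinuous, and time-varying, and may use unlimited computation. It is an automaton with $2^b$ states, so its direct conversion to a state-space model has order exponential in the number $b$ of bits.

This paper makes three contributions, all for white-noise inputs and mean-square error. First, at fixed degree and additive tolerance, we show that order $b$ times a power of the logarithm of the number of time steps suffices, apart from an explicit remainder. The ROM is a stable, time-invariant polynomial cascade. This holds for every system with shift-invariant Wiener kernels, and not only for LQO systems. Second, we prove a converse, so that cascade order and simulation memory determine each other in this regime. Third, we show that neither LQO ROMs nor bilinear ROMs have this property. The main tool is a decomposition theorem for tensors, which finds the tree of products that the cascade has to compute.

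\section{Literature Review}
Two lines of work are closest to ours. One optimizes within the LQO class. The other asks which classes of models are universal.

\subsection{Time-limited $\cH_2$-optimal MOR \cite{source}}
Let $P_t=\int_0^te^{As}BB^Te^{A^Ts}ds$ and
\begin{align}
Y_t=\int_0^te^{A^Ts}C^TCe^{As}ds,\qquad Z_t=\sum_{i=1}^p\int_0^te^{A^Ts}M_iP_tM_ie^{As}ds.\nonumber
\end{align}
The quantity $\|H\|^2_{\cH_{2,\tau}}=\tr\big(B^T(Y_\tau+Z_\tau)B\big)$ is the sum of the squared $L^2$ norms of the symmetric Volterra kernels, with lags restricted to $[0,\tau]$. In \cite{source}, four necessary conditions are obtained for an LQO ROM to minimize the error in this norm, together with an iteration aimed at three of them. These conditions compare a ROM only with nearby LQO models of the same order.

\subsection{Cascade Realizations and Universality}
Crouch \cite{crouch} showed that a finite Volterra series with an analytic input-affine realization has a minimal realization consisting of linear systems joined by polynomial links. That theorem concerns exact realization. Boyd and Chua \cite{boyd} proved that linear systems with polynomial readouts approximate every time-invariant fading-memory operator, but they did not compare the order needed with that of other models. Song \cite{song} studies the number of states needed for algebraically decaying memory by linear and by contractive nonlinear recurrences. In streaming computation, Li, Nguyen, and Woodruff \cite{li} showed that turnstile algorithms can be replaced by linear sketches with little extra memory. There the target depends only on the sum of the inputs. To our knowledge, no comparable result is available for nonlinear dynamical systems.

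Our proof borrows several ideas. Truncating a Gaussian matrix and projecting it back is a device from proofs of noncommutative Khintchine inequalities \cite{hp,hm}. An exact algebraic link between low-rank evaluations of a tensor and sums of low-rank flattenings is due to Cohen and Moshkovitz \cite{cm}. The replacement of crossing sets by nested ones is modeled on Gomory and Hu \cite{gh}. We also use the nested bases of Hackbusch and K\"uhn \cite{hk}, Maurey's sampling argument \cite{maurey}, and the level-one inequality \cite{od}.

\section{Main Work}
We first define the error and the two classes of models, and state the main results. The proof then has three steps. Finite memory makes the kernels of a simulator compressible. Compressible kernels are close to sums of kernels with a low-rank tree structure. Such kernels can be realized by small cascades.

Throughout, $c_d$ denotes a constant that depends only on $d$ and may change from line to line. We write $a\lesssim a'$ for $a\le c_da'$.

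\subsection{Time-limited Mean-square Norm}
Let $W$ be a standard Brownian motion in $\mathbb{R}^m$, and let $u=\dot W$. The mean of the output is a deterministic function, so we subtract it and write $y$ for the centered output. We assume that $y$ has a Wiener--It\^o expansion \cite{janson} with shift-invariant kernels:
\begin{align}
y(t)=\sum_{q\ge1}\int_{0<s_1<\dots<s_q<t}h_q(r)\big[dW(s_1),\dots,dW(s_q)\big].\label{wiener}
\end{align}
Here $s_{q+1}=t$, the \emph{gaps} are $r_i=s_{i+1}-s_i$, and $h_q(r)\in\mathbb{R}^p\otimes(\mathbb{R}^m)^{\otimes q}$. We put $\bar r=r_1+\dots+r_q$ and assume that
\begin{align}
\Gamma^2:=\E|y(\tau)|^2=\sum_q\int_{\bar r<\tau}|h_q(r)|^2dr<\infty.\nonumber
\end{align}

\begin{definition}
The time-limited mean-square norm of an output is given by $\|y\|_\tau^2=\frac1\tau\int_0^\tau\E|y(t)|^2dt$.
\end{definition}

For (\ref{wiener}), the It\^o isometry gives
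\begin{align}
\|y\|^2_\tau=\sum_q\int(1-\bar r/\tau)_+|h_q(r)|^2dr\le\Gamma^2.\label{norm}
\end{align}
The LQO system (\ref{lqo}) is of the form (\ref{wiener}), with
\begin{align}
h_1(r)=Ce^{Ar}B,\qquad h_2(r_1,r_2)=\big[2B^Te^{A^T(r_1+r_2)}M_ie^{Ar_2}B\big]_{i=1}^p.\nonumber
\end{align}
Its variance is $\tr(B^T(Y_t+2Z_t)B)$, which lies between $\|H\|^2_{\cH_{2,t}}$ and twice that value.

Now take any causal time-invariant system with finite variance that has been driven by white noise since time $-\infty$. The conditional expectation of its centered output, given the input on $[0,\tau]$, has the form (\ref{wiener}). The rest of the output adds the same constant to the squared error of every model that sees only this input. Thus (\ref{wiener}) also covers general nonlinear systems in steady state.

\subsection{Simulators and Cascades}
Fix an integer $S\ge2$, and put $t_i=i\tau/S$ and $L=\lceil\log_2S\rceil$.

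\begin{definition}
A \emph{simulator} with $b$ bits and $S$ steps has memory contents $\zeta_i\in\{0,1\}^b$, with $\zeta_0$ fixed. The content $\zeta_{i+1}$ is a measurable function of $i$, $\zeta_i$, and the increments of $W$ on $[t_i,t_{i+1}]$. For $t_i\le t<t_{i+1}$, the output $y_s(t)$ is a measurable function of $t$, $\zeta_i$, and the increments of $W$ on $[t_i,t]$.
\end{definition}

Independent randomization does not help a simulator, since a best random seed can be fixed.

\begin{definition}
A \emph{cascade} of degree $d$ is a system
\begin{align}
\hat H:=\begin{cases}
\dot x_k=A_kx_k+\sum_{l=1}^mf_{k,l}(x_1,\dots,x_{k-1})\,u_l,\quad x_k(0)=0,\quad 1\le k\le d,\\
\hat y=g(x_1,\dots,x_d),
\end{cases}\label{cascade}
\end{align}
with real Hurwitz matrices $A_k$ and real polynomial maps $f_{k,l}$ and $g$. When the entries of $x_k$ are given weight $k$, the weighted degree of $f_{k,l}$ is at most $k-1$ and that of $g$ is at most $d$. The order is $n=\sum_k\dim x_k$. For white noise, (\ref{cascade}) is read in the Stratonovich sense.
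\end{definition}

An LQO system is a cascade of degree $2$ that uses only the first layer.

A simulator has unlimited memory within a step, and a cascade of degree $d$ cannot produce higher degrees. The part of $y$ affected by these two facts has size $\rho$, where
\begin{align}
\rho^2=\sum_{q>d}\int(1-\bar r/\tau)_+|h_q|^2dr+\sum_{q\le d}\int_{\min_ir_i<2\tau/S}(1-\bar r/\tau)_+|h_q|^2dr.\nonumber
\end{align}
This number depends only on the original system, $\tau$, $d$, and $S$. It tends to zero as $d,S\to\infty$.

\begin{theorem}\label{main}
Let $y$ be of the form (\ref{wiener}), let $d,b\ge1$, and let $0<\delta<1$. For every simulator with $b$ bits and $S$ steps, there is a cascade of degree $d$ and order
\begin{align}
n\le c_d\,b\,L^{13d}\,\delta^{-36}\nonumber
\end{align}
whose white-noise response satisfies
\begin{align}
\|y-\hat y\|_\tau\le\|y-y_s\|_\tau+\rho+\delta\,\Gamma.\label{mainbound}
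\end{align}
\end{theorem}

\begin{theorem}\label{converse}
Let $0<\delta<1$. For every cascade of degree $d$ and order $n\ge1$, there is a simulator with $S$ steps and $b\le c_d\,n\log(nS/\delta)$ bits such that $\|\hat y-y_s\|_\tau\le\delta\|\hat y\|_\tau$.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

The next four subsections prove Theorem \ref{main}. By scaling time and output, we may assume $\tau=\Gamma=1$. We may also assume $\|y_s\|_\tau\le2$, since otherwise the zero model satisfies (\ref{mainbound}).

\subsection{Compressibility of the Kernels of a Simulator}
A \emph{tensor} is an element of a tensor product of complex Hilbert spaces, which we call its \emph{legs}. Its Hilbert norm is $\|T\|$. For a set $\alpha$ of legs, $\cH_\alpha$ is their tensor product. The flattening $T_{(\alpha)}$ is the matrix whose rows are indexed by the legs in $\alpha$ and whose columns are indexed by the other legs. Its operator norm is $\|T\|_\alpha$, and this does not change when $\alpha$ is replaced by its complement. For a family $\cA$ of sets of legs, put $\|T\|_\cA=\max_{\alpha\in\cA}\|T\|_\alpha$. Applying a contraction to a single leg increases none of these norms.

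\begin{definition}
A tensor $T$ is \emph{$(\cA,\nu)$-compressible} if
\begin{align}
|\langle R,T\rangle|^2\le\sqrt\nu\,\|R\|\,\|R\|_\cA\quad\text{for every tensor }R.\label{compress}
\end{align}
For $j\le k$, we write $\cA_{j,k}=\{\alpha:j\in\alpha\subset\{1,\dots,k\}\}$.
\end{definition}

Fix $q\le d$. Let $\mathsf{k}_q(s_1,\dots,s_{q+1})$ be the $q$th Wiener--It\^o kernel of $y_s(s_{q+1})$, supported on $0<s_1<\dots<s_{q+1}<1$. It need not be shift-invariant. Let $\bar{\mathsf{k}}_q(r)$ be its integral over $s_{q+1}$ with the gaps $r$ held fixed.

We separate the gaps by size. Choose a smooth $\chi:\mathbb{R}\to[0,1]$, supported in $[1/2,2]$, with $\sum_{i\in\mathbb{Z}}\chi(2^{-i}a)=1$ for $a>0$. A \emph{pattern} is a vector $\ell\in\{2/S,4/S,\dots,2^L/S\}^q$. There are $L^q$ patterns, and every $\ell_i$ is less than $2$. Put
\begin{align}
\mu_\ell(r)=\frac{1-\bar r}{(1-\bar r)^2+\delta^4}\prod_{i=1}^q\chi(r_i/\ell_i).\label{mu}
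\end{align}
Let $\mathbb{T}=\mathbb{R}/8d\mathbb{Z}$. Take the legs $\cH_i=L^2(\mathbb{T};\mathbb{C}^m)$ for $i\le q$ and $\cH_{q+1}=L^2(\mathbb{T};\mathbb{C}^p)$. The group $\mathbb{T}$ acts on each leg by translation. A tensor or subspace is \emph{invariant} if it is preserved by the simultaneous action on its legs. Let $T_\ell$ be the invariant tensor that equals $\mu_\ell(r)\bar{\mathsf{k}}_q(r)$ when the gaps $r_i$ are taken in $[0,8d)$.

\begin{proposition}\label{memory}
There is a constant $c_d$ such that $\delta^2T_\ell/c_d$ has norm at most $1$ and is $(\cA_{j,k},b/\ell_k)$-compressible for all $1\le j\le k\le q$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\subsection{Tree Decomposition of Compressible Tensors}
The sets $\alpha$ that account for compressibility at different pairs $(j,k)$ may overlap without being nested, whereas a cascade needs nested sets. The following lemma merges a set of legs into one small leg. Part (c) will ensure that later sets never have to split it.

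\begin{lemma}\label{step}
Let $\mathbb{T}$ act unitarily on finitely many finite-dimensional legs, and let $T$ be an invariant tensor with $\|T\|\le1$. Let $U$ be a set of at most $d$ legs, let $j\in U$, and put $\cA=\{\alpha:j\in\alpha\subset U\}$. Suppose that $T$ is $(\cA,\nu)$-compressible and that $0<\eta<1$. Then there are invariant subspaces $\cZ_\alpha\subset\cH_\alpha$ and maps $V_\alpha:\cH_\alpha\to\cZ_\alpha$ commuting with the action, for $\alpha\in\cA$, with the following properties.
\begin{enumerate}
\item[(a)] $\dim\cZ_\alpha\le\nu\eta^{-8}$.
\item[(b)] $\|T-\sum_\alpha V_\alpha T\|\le2^d\eta$, where $V_\alpha$ acts on the legs in $\alpha$.
\item[(c)] Regard $\cZ_\alpha$ as one leg $z$ that replaces the legs in $\alpha$. For every tensor $R$ on the new legs and every set $\beta$ of old legs,
\begin{align}
\|V_\alpha^*R\|\le2^d\|R\|,\qquad\|V_\alpha^*R\|_\beta\le2^d\|R\|_{\beta'}.\nonumber
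\end{align}
Here $\beta'=(\beta\setminus\alpha)\cup\{z\}$ if $j\in\beta$, and $\beta'=\beta\setminus\alpha$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(\phi_u)$ and $(\psi_v)$ be orthonormal families of scalar random variables, and let $F$ be a random matrix of operator norm at most $1$. The Cauchy--Schwarz inequality shows that the block matrix formed from them satisfies
\begin{align}
\big\|[\E\,\phi_u\psi_vF]_{u,v}\big\|_{\rm op}\le1.\label{bessel}
\end{align}

Fix orthonormal bases. Write $T=(T_a)$, where the multi-index $a=(a_i)$ runs over the legs $i\in U\setminus\{j\}$. Each $T_a$ is a matrix with rows indexed by leg $j$ and columns indexed by the legs outside $U$. Take independent standard complex Gaussian vectors $g_i$, and put
\begin{align}
g_a=\prod_ig_{i,a_i},\qquad T(g)=\sum_ag_aT_a,\qquad\sigma=\eta^3/\sqrt\nu.\nonumber
\end{align}
Let $\Pi=\Pi(g)$ be the spectral projection of $T(g)T(g)^*$ for the interval $(\sigma^2,\infty)$. Then $\E\rank\Pi\le\sigma^{-2}=\nu\eta^{-6}$.

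Define a tensor $Q$ and a number $e\ge0$ by
\begin{align}
Q_a=\E\big[\bar g_a(I-\Pi)T(g)\big],\qquad e^2=\E\|(I-\Pi)T(g)\|_F^2.\nonumber
\end{align}
Then $\langle Q,T\rangle=e^2$. Bessel's inequality gives $\|Q\|\le e$, and (\ref{bessel}) gives $\|Q\|_\cA\le\sigma$. By (\ref{compress}), $e^4\le\sqrt\nu\,e\,\sigma$. Hence $\|Q\|\le e\le\eta$.

Put $G_i=\bar g_ig_i^T$. Since $(T-Q)_a=\sum_{a'}\E[\bar g_ag_{a'}\Pi]\,T_{a'}$, we have $T-Q=\E[\Pi\otimes\bigotimes_iG_i]\,T$. Writing $G_i=I+(G_i-I)$ gives
\begin{align}
T-Q=\sum_{\alpha\in\cA}E_\alpha T,\qquad E_\alpha=\E\Big[\Pi\otimes\bigotimes_{i\in\alpha\setminus\{j\}}(G_i-I)\Big].\nonumber
\end{align}
The operator $E_\alpha$ is Hermitian and acts only on $\cH_\alpha$. It commutes with the action, because $T$ is invariant and the law of each $g_i$ is unitarily invariant. The entries of $G_i-I$ are orthonormal random variables, so Bessel's inequality gives $\|E_\alpha\|_F^2\le\E\|\Pi\|_F^2\le\nu\eta^{-6}$.

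Let $\cZ_\alpha$ be spanned by the eigenvectors of $E_\alpha$ whose eigenvalues exceed $\eta$ in modulus. Let $V_\alpha$ be $E_\alpha$ followed by the orthogonal projection onto $\cZ_\alpha$. Then (a) holds. Since $\|E_\alpha-V_\alpha\|_{\rm op}\le\eta$ and $|\cA|\le2^{d-1}$, so does (b).

For (c), let $j\in\gamma\subset\alpha$. Rearrange $E_\alpha$ so that only the input indices of $\gamma$ remain column indices, while all other indices become row indices. Multiply out the factors $G_i-I$ with $i\in\gamma\setminus\{j\}$. Each of the at most $2^d$ resulting terms is an identity matrix tensored with a matrix of the form (\ref{bessel}), with $F=\Pi$. The $\psi_v$ are products of entries of the $g_i$. The $\phi_u$ are products of entries of the $\bar g_i$ and, for $i\in\alpha\setminus\gamma$, of entries of $G_i-I$. Hence the rearranged matrix has norm at most $2^d$. The same holds for $V_\alpha$, because the projection acts on row indices only.

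Taking $\gamma=\alpha$ gives the first inequality in (c). If $j\in\beta$, take $\gamma=\alpha\cap\beta$ and let $\tilde V$ be the corresponding rearrangement of $V_\alpha$. Then
\begin{align}
(V_\alpha^*R)_{(\beta)}=(\tilde V^*\otimes I_{\beta\setminus\alpha})(R_{(\beta')}\otimes I_{\alpha\setminus\beta}),\nonumber
\end{align}
which gives the second inequality. If $j\notin\beta$, apply this argument to the complement of $\beta$.
\end{proof}

A \emph{tree} is a map $\pi:\{1,\dots,q\}\to\{2,\dots,q+1\}$ with $\pi(i)>i$. We call $\pi(i)$ the parent of $i$, and write $D_i$ for the set consisting of $i$ and its descendants.

\begin{theorem}\label{tree}
Let $q\le d$, and let $T$ be an invariant tensor on finite-dimensional legs $1,\dots,q+1$ with $\|T\|\le1$. Suppose that $T$ is $(\cA_{j,k},\nu_k)$-compressible for all $1\le j\le k\le q$, and let $0<\eta<1$. Then $T$ is within $c_d\eta$ of a sum of at most $c_d$ invariant tensors $T'$ of norm at most $c_d$. Each $T'$ has a tree $\pi$ for which
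\begin{align}
\rank T'_{(D_i)}\le\eta^{-8}\min_{i\le k<\pi(i)}\nu_k,\qquad 1\le i\le q.\label{ranks}
\end{align}
\end{theorem}
\begin{proof}
Put $\nu_{j,k}=\min_{j\le i\le k}\nu_i$. Since $\cA_{j,i}\subset\cA_{j,k}$ for $i\le k$, the tensor $T$ is $(\cA_{j,k},\nu_{j,k})$-compressible.

We merge legs in rounds $k=1,\dots,q$. Each current leg other than $q+1$ stands for a set of original indices, and one of these indices is its \emph{leader}. At the start, every index leads its own leg. For a leader $j$, we now let $\cA_{j,k'}$ consist of the sets of current legs that contain the leg of $j$ and involve only indices at most $k'$. During round $k$, we maintain the following property:
\begin{quote}
The current tensor is invariant and has norm at most $1$. It is $(\cA_{j,k'},\nu_{j,k'})$-compressible for every leader $j$ and every $k'$ with $\max(j,k)\le k'\le q$.
\end{quote}

In round $k$, let $U$ be the set of current legs that involve only indices at most $k$. If some leg of $U$ was not created in this round, apply Lemma \ref{step} at that leg with $\nu=\nu_{j,k}$, where $j$ is its leader. Continue separately with each nonzero tensor $2^{-d}V_\alpha T$. Its new leg $\cZ_\alpha$ has leader $j$ and dimension at most $\nu_{j,k}\eta^{-8}$.

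To check the property, let $j'$ be a leader after this step. Either $j'=j$, or the leg of $j'$ is outside $\alpha$. In both cases the map $\beta\mapsto\beta'$ of part (c) sends the old family $\cA_{j',k'}$ into the new one, because the new leg involves only indices at most $k\le k'$. Therefore
\begin{align}
|\langle R,2^{-d}V_\alpha T\rangle|^2=|\langle2^{-d}V_\alpha^*R,T\rangle|^2\le\sqrt{\nu_{j',k'}}\,\|R\|\,\|R\|_{\cA_{j',k'}}.\nonumber
\end{align}

Round $k$ ends after at most $k$ steps. Thus each branch has at most $d^2$ steps, and each step creates at most $2^d$ branches. After undoing the factors $2^{-d}$, we obtain at most $c_d$ tensors $T'$ of norm at most $c_d$, whose sum is within $c_d\eta$ of $T$. Every created leg is a subspace of a tensor product of earlier legs. Hence the flattening of $T'$ along the index set of any created leg has rank at most the dimension of that leg.

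It remains to identify the tree of a branch. Round $i$ creates a leg whose largest index is $i$. Let $\cZ_i$ be the last leg with largest index $i$ to be created. Let $\pi(i)$ be the largest index of the leg into which $\cZ_i$ is merged, or $q+1$ if it is never merged. The legs with largest index $i$ form a chain that starts at $\{i\}$ and absorbs exactly the legs $\cZ_c$ with $\pi(c)=i$. By induction, $\cZ_i$ has index set $D_i$.

Suppose that $\cZ_i$ was created in round $k$ with leader $j\le i$. If $k<q$, it is merged no later than round $k+1$. In every case $\pi(i)\le k+1$, so $\dim\cZ_i\le\eta^{-8}\nu_{j,k}\le\eta^{-8}\nu_{i,\pi(i)-1}$. This is (\ref{ranks}).
\end{proof}

\subsection{Realization by a Cascade}
Fix a pattern $\ell$. For $i<j\le q+1$, put $\lambda_{ij}=\max(\ell_i,\dots,\ell_{j-1})$. Choose a smooth $\vartheta:\mathbb{R}\to[0,1]$ that is supported in $[1/4,4d]$ and equals $1$ on $[1/2,2d]$. Define
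\begin{align}
\Theta_\ell(s)=\prod_{i<j\le q+1}\vartheta\big((s_j-s_i)/\lambda_{ij}\big).\nonumber
\end{align}
We regard invariant tensors as periodic functions on $\mathbb{R}^{q+1}$. For a translation-invariant function, $\|\cdot\|_{L^2}$ denotes the norm over $(s_1,\dots,s_q)\in\mathbb{R}^q$ with $s_{q+1}$ fixed. The window $\Theta_\ell$ equals $1$ on the support of $\mu_\ell$, and all gaps lie in $(0,8d)$ on its own support. Consequently,
\begin{align}
\Theta_\ell T_\ell=\mu_\ell\bar{\mathsf{k}}_q,\qquad\|\Theta_\ell T\|_{L^2}\le\|T\|\quad\text{for every invariant }T.\label{window}
\end{align}

\begin{proposition}\label{realize}
Let $T'$ be an invariant tensor with $\|T'\|\le1$. Suppose that $\rank T'_{(D_i)}\le\nu/\lambda_{i\pi(i)}$ for some tree $\pi$ and all $i\le q$. For every integer $K\ge1$, there is a cascade of degree $q$ and order at most $c_dK^2\nu$, with complex coefficients allowed, whose white-noise response has the form (\ref{wiener}) with a single kernel $\hat h_q$, and
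\begin{align}
\|\hat h_q-\Theta_\ell T'\|_{L^2}\le c_dK^{-1/2}.\nonumber
\end{align}
The kernel $\hat h_q$ is also the Volterra kernel of the cascade for ordinary inputs.
\end{proposition}
\begin{proof}
See Appendix B.
\end{proof}

\subsection{Construction of the ROM}
\begin{proof}[Proof of Theorem \ref{main}]
Write $\epsilon=\|y-y_s\|_\tau$, and measure sequences of kernels in the weighted norm (\ref{norm}). For $\bar r<1$, let $h_q^s=\bar{\mathsf{k}}_q/(1-\bar r)$. This is the average of the simulator's kernel over the output time. The It\^o isometry and Jensen's inequality give $\|h-h^s\|_\tau\le\epsilon$.

Put $\Omega_q=(1-\bar r)\sum_\ell\mu_\ell$ for $q\le d$, and $\Omega_q=0$ for $q>d$. Then $0\le\Omega_q\le1$. If $q\le d$, $\bar r<1$, and every $r_i\ge2/S$, the products of the functions $\chi$ sum to $1$ over the patterns. In that case,
\begin{align}
(1-\bar r)(1-\Omega_q)^2\le\frac{(1-\bar r)\delta^4}{(1-\bar r)^2+\delta^4}\le\frac{\delta^2}{2}.\nonumber
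\end{align}
Hence
\begin{align}
\|h-\Omega h^s\|_\tau\le\|\Omega(h-h^s)\|_\tau+\|(1-\Omega)h\|_\tau\le\epsilon+\rho+\delta/\sqrt2.\label{first}
\end{align}
It remains to approximate $\Omega_qh^s_q=\sum_\ell\mu_\ell\bar{\mathsf{k}}_q$ by cascades.

Fix $q$ and $\ell$, and normalize $T_\ell$ as in Proposition \ref{memory}. Project each leg onto finitely many frequencies, with error at most $\eta$. This preserves invariance and compressibility. Apply Theorem \ref{tree} with $\nu_k=b/\ell_k$. The right side of (\ref{ranks}) then equals $b\eta^{-8}/\lambda_{i\pi(i)}$. Next apply Proposition \ref{realize} to each term, with $\nu=b\eta^{-8}$ and $K=\lceil\eta^{-2}\rceil$. By (\ref{window}), we obtain a cascade of order $\lesssim b\eta^{-12}$ whose kernel is within $c_d\eta\delta^{-2}$ of $\mu_\ell\bar{\mathsf{k}}_q$ in $L^2$.

Connect these cascades in parallel over the at most $dL^d$ pairs $(q,\ell)$. Choose $\eta=\delta^3L^{-d}/c_d$, with $c_d$ so large that the total error is at most $\delta/4$. Together with (\ref{first}), this gives (\ref{mainbound}). The order is $\lesssim L^db\eta^{-12}\lesssim bL^{13d}\delta^{-36}$.

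Finally, split the states into real and imaginary parts and keep the real part of the output. This doubles the order, keeps the matrices Hurwitz, and does not increase the error.
\end{proof}

\subsection{Comparison with the $\cH_{2,\tau}$ Problem}
For LQO systems the remainder is explicit, and the result can be expressed in the norm of \cite{source}, computed from the Volterra kernels.

\begin{corollary}
Let $H$ be an LQO system whose centered white-noise response is reproduced with error $\|y-y_s\|_\tau\le\epsilon$ by a simulator with $b\ge1$ bits and $S$ steps. For $0<\delta<1$, there is a cascade $\hat H$ of degree $2$ and order $O(bL^{26}\delta^{-36})$ such that
\begin{align}
\|H-\hat H\|_{\cH_{2,\tau/2}}&\le\sqrt2\,(\epsilon+\rho+\delta\Gamma),\nonumber\\
\rho^2&\le\frac{2\tau}{S}\sup_{\bar r\le\tau}|h_1|^2+\frac{4\tau^2}{S}\sup_{\bar r\le\tau}|h_2|^2.\nonumber
\end{align}
\end{corollary}
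\begin{proof}
The Volterra and Wiener--It\^o kernels of the cascade constructed above coincide. Thus $\E|y(t)-\hat y(t)|^2\ge\|H-\hat H\|^2_{\cH_{2,\tau/2}}$ for $t\ge\tau/2$. Integrate over $[\tau/2,\tau]$ and use Theorem \ref{main}. The bound on $\rho$ follows from the measure of the set where a gap is less than $2\tau/S$.
\end{proof}

The conditions in \cite{source} are local and hold at a prescribed order within the LQO class. Theorem \ref{main} is global and covers every simulator, at the price of a larger order and an additive tolerance. Together with Theorem \ref{converse}, it also shows that a large lower bound on the order of cascades is a lower bound on the memory of every simulator, and conversely.

\section{Computational Aspects}
Over the complex numbers, every matrix $A_k$ in our ROM is diagonal. The ROM is therefore evaluated by $d$ successive banks of first-order linear filters, with products between the banks and no nonlinear feedback.

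Theorem \ref{main} is nevertheless an existence result, and its proof is not an efficient MOR algorithm. It bounds the number of states, while the polynomial links can have on the order of $(m+p)n^d$ coefficients. The exponents have not been optimized. Because the dependence on $1/\delta$ is polynomial, the theorem is informative for families of systems that need many states at moderate accuracy. It says little about systems whose error already decays geometrically with the order.

\section{Illustrative Examples}
The first example shows that Theorem \ref{main} fails for LQO ROMs. Take $m=p=1$, $C=0$, $M_1=I$, and
\begin{align}
A=\bigoplus_k\begin{bmatrix}-\gamma&\omega_k\\-\omega_k&-\gamma\end{bmatrix},\qquad B=\big[\sqrt{w_1},0,\sqrt{w_2},0,\dots\big]^T.\nonumber
\end{align}
The output is the total energy of a bank of damped oscillators. Choose the nodes $\omega_k$ and weights $w_k$ to approximate the probability density $2/(\pi(1+\omega^2))$ on $[0,\infty)$. As this approximation is refined and $\gamma\to0$,
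\begin{align}
h_2(r_1,r_2)=2e^{-\gamma(r_1+2r_2)}\sum_kw_k\cos(\omega_kr_1)\longrightarrow2e^{-r_1}\nonumber
\end{align}
uniformly for $\bar r\le\tau$. Following the idea in \cite{pulch} of making the output a state, consider the cascade
\begin{align}
\dot x_1=-x_1+u,\qquad\dot x_2=-2\gamma x_2+2x_1u,\qquad\hat y=x_2.\nonumber
\end{align}
Its kernel $2e^{-r_1-2\gamma r_2}$ has the same limit, so the error of its centered output tends to zero.

In contrast, the symmetric quadratic kernel of an LQO ROM of order $n$ has rank at most $n$. The limiting symmetric kernel $e^{-|s-s'|}$ on $[0,t]^2$ has operator norm at most $2$, and its squared $L^2$ norm lies between $t-\frac12$ and $t$. By the Eckart--Young theorem, the error variance at time $t$ is at least $2(t-\frac12-4n)$. In the limit, therefore, every LQO ROM satisfies
\begin{align}
\|y-\hat y\|^2_\tau\big/\|y\|_\tau^2\ge1-(8n+1)/\tau.\nonumber
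\end{align}
For $\tau=10^4$, every LQO ROM of order $100$ has relative error above $95\%$, while two cascade states suffice for any given accuracy. For $S=\lceil\tau^2\rceil$, we have $\rho\le4$, and $\Gamma$ is of order $\sqrt\tau$. Theorem \ref{converse} gives a simulator with $1\%$ relative error and $O(\log\tau)$ bits, whereas an LQO ROM needs order proportional to $\tau$.

The second example concerns bilinear ROMs. Take $A=-I_N$, $B=I_N$, and $y=xx^T$. This system is a cascade of order $N$. At each time, its centered output has isotropic covariance in the space of symmetric matrices. The output of a bilinear ROM of order $n$ with a linear output map stays in a fixed subspace of dimension at most $n$. Its squared relative error is therefore at least $1-2n/(N(N+1))$. Such a ROM needs order proportional to $N^2$, although $O(N\log(NS))$ bits suffice at fixed $\tau$ and fixed accuracy.

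\section{Conclusion}
We have compared time-limited ROMs with arbitrary finite-memory simulators for systems with shift-invariant Wiener kernels driven by white noise. At fixed degree and additive tolerance, and apart from the remainder $\rho$, the memory needed for simulation and the order needed by a stable polynomial cascade agree up to polylogarithmic factors. LQO ROMs and bilinear ROMs do not have this property, even when the original is an LQO system. We do not know whether the dependence on $1/\delta$ can be made logarithmic, whether the factor $L^{13d}$ can be removed, or whether such a cascade can be computed efficiently from the original model.

\section*{Appendix A}
This appendix proves Proposition \ref{memory}. We begin with a single checkpoint $c$. Let $\zeta$ be a function of the noise on $[0,c]$ that takes at most $2^b$ values. Let $\Xi$ be a function of $\zeta$ with values in a Hilbert space $\mathcal{Y}$, and let $f$ be its $k$th Wiener--It\^o kernel. We claim that
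\begin{align}
|\langle R,f\rangle|^2\lesssim\sqrt b\;\E|\Xi|^2\,\|R\|\,\|R\|_{\cA_{j,k}}\label{static}
\end{align}
for $j\le k\le d$ and every $R\in L^2([0,c];\mathbb{C}^m)^{\otimes k}\otimes\mathcal{Y}$ supported on $s_1<\dots<s_k$.

Write $W=k^{-1/2}(W^1+\dots+W^k)$ with independent Brownian motions $W^i$. Let $R(W^1,\dots,W^k)$ be the integral of $R$ against $dW^1(s_1)\cdots dW^k(s_k)$. Its conditional expectation given $W$ is $k^{-k/2}$ times the iterated It\^o integral of $R$. This is immediate for products of disjoint intervals, and it follows in general by density. Hence
\begin{align}
\langle R,f\rangle=k^{k/2}\,\E\langle R(W^1,\dots,W^k),\Xi\rangle.\nonumber
\end{align}
We bound the right side for arbitrary $R$, so we may assume that $R$ has finitely many coefficients in real orthonormal bases. Then $R(W^1,\dots,W^k)=Xg$, where $g$ is a standard Gaussian vector determined by $W^j$, and $X$ is a matrix that is multilinear in the other $W^i$.

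Condition on those other motions, and put $v=\E[g\mid\zeta]$ and $\Sigma=\E vv^T$. Then $0\le\Sigma\le I$. If an event has probability $P$ and $g$ has conditional mean $v_0$ on it, Jensen's inequality gives
\begin{align}
Pe^{|v_0|^2}\le\E e^{v_0^Tg}=e^{|v_0|^2/2}.\nonumber
\end{align}
Thus $|v_0|^2\le2\ln(1/P)$. Averaging over the values of $\zeta$ gives $\tr\Sigma\le2b$, and so $\|\Sigma\|_F\le\sqrt{2b}$. Writing $\|\cdot\|_4$ for the Schatten norm, we obtain $\tr(X\Sigma X^*)\le\sqrt{2b}\,\|X\|_4^2$. After removing the conditioning,
\begin{align}
|\E\langle Xg,\Xi\rangle|^2=|\E\langle Xv,\Xi\rangle|^2\le\sqrt{2b}\;\E|\Xi|^2\big(\E\|X\|_4^4\big)^{1/2}.\nonumber
\end{align}

For matrices $X_a$ and independent standard real Gaussians $g_a$, Wick's formula and the Cauchy--Schwarz inequality give
\begin{align}
\E\Big\|\sum_ag_aX_a\Big\|_4^4\le2\tr\Big(\sum_aX_a^*X_a\Big)^2+2\tr\Big(\sum_aX_aX_a^*\Big)^2.\nonumber
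\end{align}
The two traces are the fourth powers of the Schatten norms obtained by adjoining $a$ to the row index or to the column index. Applying this once for each $W^i$ with $i\ne j$ yields
\begin{align}
\E\|X\|_4^4\lesssim\sum_{\alpha\in\cA_{j,k}}\|R_{(\alpha)}\|_4^4\lesssim\|R\|^2\|R\|^2_{\cA_{j,k}}.\nonumber
\end{align}
This proves (\ref{static}).

Now let $R$ be any tensor on $\cH_1,\dots,\cH_{q+1}$. Let $R'$ be its restriction to $[0,1]^{q+1}$, multiplied by $\mu_\ell$. We have
\begin{align}
\frac{a}{a^2+\delta^4}=\int_0^\infty e^{-\delta^2\omega}\sin(\omega a)\,d\omega,\nonumber
\end{align}
and the $L^1$ norm of the Fourier transform of $\chi(\cdot/\ell_i)$ does not depend on $\ell_i$. Hence (\ref{mu}) is an integral of characters $e^{\ii\sum\omega_is_i}$ against a measure of total variation $\lesssim\delta^{-2}$. A character acts by a unitary on each leg. Therefore
\begin{align}
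\|R'\|\lesssim\delta^{-2}\|R\|,\qquad\|R'\|_{\cA_{j,k}}\lesssim\delta^{-2}\|R\|_{\cA_{j,k}}.\nonumber
\end{align}

Cover $[0,1)$ by the consecutive intervals $J=[c,c+\ell_k/2)$, starting at $c=0$. There are at most $4/\ell_k$ of them, and every $c$ is a checkpoint. Let $R_J$ be the restriction of $R'$ to $s_{k+1}\in J$. Since $r_k\ge\ell_k/2$ on its support, we have $s_1<\dots<s_k<c$ there.

After time $c$, the simulator's output is a function of its memory $\zeta$ at time $c$ and of the later noise. Expand it in the later noise. Let $\Xi_J$ be its kernel of order $q-k$, regarded as a function of $s_{k+1},\dots,s_{q+1}$ and restricted to $s_{k+1}\in J$. Then $\Xi_J$ is a function of $\zeta$, and its $k$th kernel is the restriction of $\mathsf{k}_q$ to $\{s_k<c,\ s_{k+1}\in J\}$.

More generally, every kernel of $\Xi_J$ is a restriction of a kernel of $y_s$ to a set on which the $(q-k+1)$th largest time argument lies in $J$. These sets are disjoint for different $J$, so $\sum_J\E|\Xi_J|^2\le\|y_s\|_\tau^2\le4$. By (\ref{static}) and the Cauchy--Schwarz inequality,
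\begin{align}
|\langle R,\mu_\ell\mathsf{k}_q\rangle|^2\lesssim\sqrt b\,\|R'\|_{\cA_{j,k}}\sum_J\|R_J\|\lesssim\delta^{-4}\sqrt{b/\ell_k}\,\|R\|\,\|R\|_{\cA_{j,k}}.\nonumber
\end{align}
Also $\|\mu_\ell\mathsf{k}_q\|\lesssim\delta^{-2}$. Both bounds hold for every simultaneous translate of $\mu_\ell\mathsf{k}_q$, and $T_\ell$ is the integral of these translates over $\mathbb{T}$. This proves the proposition.

\section*{Appendix B}
This appendix proves Proposition \ref{realize}. Put $\lambda_i=\lambda_{i\pi(i)}$ and $e_i=s_{\pi(i)}-s_i$. For fixed $s_{q+1}$, the change of variables from $(s_i)$ to $(e_i)$ has an integer matrix of determinant $\pm1$. It therefore preserves volume and periodicity.

\emph{Nested bases.} Let $\mathcal{X}_i$ be the range of $T'_{(D_i)}$. It is invariant, and
\begin{align}
\mathcal{X}_i\subset\cH_i\otimes\bigotimes_{\pi(c)=i}\mathcal{X}_c,\qquad T'\in\cH_{q+1}\otimes\bigotimes_{\pi(c)=q+1}\mathcal{X}_c.\nonumber
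\end{align}
Choose an orthonormal basis $(p_{i,a})_a$ of $\mathcal{X}_i$ such that translation by $\theta$ multiplies $p_{i,a}$ by $e^{\ii\omega_{i,a}\theta}$. The coefficient of $\bigotimes_cp_{c,a_c}$ in $p_{i,a}$ is an element of $\cH_i$ with the single frequency $\omega_{i,a}-\sum_c\omega_{c,a_c}$. The same holds at the root, where the total frequency is zero. Expanding recursively gives
\begin{align}
T'=\sum_{a=(a_1,\dots,a_q)}T'_a,\qquad T'_a=(v_1\otimes\dots\otimes v_{q+1})\prod_{i\le q}e^{-\ii\omega_{i,a_i}e_i}.\nonumber
\end{align}
Here $v_i\in\mathbb{C}^m$ depends only on $a_i$ and on the indices $a_c$ of the children of $i$. The vector $v_{q+1}\in\mathbb{C}^p$ depends only on the indices of the children of the root.

Put $\Psi=\prod_ie^{-e_i/\lambda_i}1_{e_i>0}$. Then $\Psi T'$ is the Volterra kernel, on $[0,t]^q$, of the stable cascade
\begin{align}
\dot x_{i,a_i}&=-\big(\lambda_i^{-1}+\ii\omega_{i,a_i}\big)x_{i,a_i}+\sum_{(a_c)}(v_i^Tu)\prod_{\pi(c)=i}x_{c,a_c},\nonumber\\
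\hat y&=\sum_{(a_c)}v_{q+1}\prod_{\pi(c)=q+1}x_{c,a_c},\nonumber
\end{align}
in which $x_{i,a}$ has weight $|D_i|$.

\emph{Removing states.} Keep each state $x_{i,a}$ independently with probability $P_i=\min(1,K\lambda_i)$. Let $\xi_{i,a}=1/P_i$ if it is kept, and $\xi_{i,a}=0$ otherwise. Then $\xi_{i,a}$ has mean $1$ and variance at most $1/(K\lambda_i)$. Put $T^\xi=\sum_a\prod_i\xi_{i,a_i}T'_a$. The kernel $\Psi T^\xi$ is realized with the retained states, whose expected number is at most $qK\nu$.

For a nonempty $I\subset\{1,\dots,q\}$, let $T'_{a_I}$ be the sum of the $T'_a$ with the indices $(a_i)_{i\in I}$ held fixed. It is obtained from $T'$ by projecting onto $p_{i,a_i}$ for $i\in I$, in decreasing order of $i$. Each such step splits the squared norm, so $\sum_{a_I}\|T'_{a_I}\|^2\le1$. The function $|T'_{a_I}|$ is periodic and does not depend on $e_i$ for $i\in I$. Since every $\lambda_i<2$,
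\begin{align}
\|\Psi T'_{a_I}\|^2_{L^2}\lesssim\|T'_{a_I}\|^2\prod_{i\in I}\lambda_i,\qquad\|\Psi T'\|_{L^2}\lesssim1.\nonumber
\end{align}
We have $T^\xi-T'=\sum_{I\ne\emptyset}\sum_{a_I}\prod_{i\in I}(\xi_{i,a_i}-1)\,T'_{a_I}$, and the random coefficients in this sum are orthogonal. Hence
\begin{align}
\E\|\Psi(T^\xi-T')\|^2_{L^2}\lesssim\sum_{I\ne\emptyset}K^{-|I|}\lesssim1/K.\label{sample}
\end{align}

\emph{Restoring the window.} Write $\Theta_\ell=\varphi\Psi$ with $\varphi=\prod_{i<j}\varphi_{ij}(s_j-s_i)$. Here $\varphi_{ij}(a)=\vartheta(a/\lambda_{ij})e^{a/\lambda_{ij}}$ if $j=\pi(i)$, and $\varphi_{ij}(a)=\vartheta(a/\lambda_{ij})$ otherwise. Each $\varphi_{ij}$ is a dilate of one of two fixed smooth, compactly supported functions, and it vanishes at $0$. Thus
\begin{align}
\varphi_{ij}(a)=\int(e^{\ii\omega a}-1)\,d\mathfrak{m}_{ij}(\omega)\nonumber
\end{align}
for a measure of total variation $\lesssim1$. It follows that $\varphi$ is the expectation of a random function
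\begin{align}
\kappa\prod_{i<j}\big(e^{\ii\omega_{ij}(s_j-s_i)}-1\big),\qquad|\kappa|\lesssim1.\nonumber
\end{align}
Let $\tilde\varphi$ be the average of $K$ independent copies, taken independent of $\xi$. Then $|\tilde\varphi|\lesssim1$ and $\E|\tilde\varphi-\varphi|^2\lesssim1/K$ at every point. By (\ref{sample}), the kernel $F=\tilde\varphi\Psi T^\xi$ satisfies $\E\|F-\Theta_\ell T'\|_{L^2}^2\lesssim1/K$.

The function $\tilde\varphi$ is a linear combination of $\lesssim K$ characters of the form $\prod_ie^{\ii\theta_ie_i}$. Multiplication by such a character only shifts the poles of the cascade parallel to the imaginary axis. So $F$ is realized by $\lesssim K$ shifted copies in parallel. By Markov's inequality, some outcome has order $\lesssim K^2\nu$ and error $\lesssim K^{-1/2}$.

\emph{White-noise response.} Let $\hat h_q$ be the kernel on $s_1<\dots<s_q<t$ obtained by summing $F$ over all permutations of the input legs. Since $\Theta_\ell T'$ is supported on that region,
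\begin{align}
\|\hat h_q-\Theta_\ell T'\|_{L^2}\le\sqrt{q!}\,\|F-\Theta_\ell T'\|_{L^2}.\nonumber
\end{align}
The kernel $\hat h_q$ is a finite sum of products of exponentials. Stratonovich calculus obeys the ordinary product rule, so the white-noise response is the iterated Stratonovich integral of $\hat h_q$. This differs from the iterated It\^o integral only by terms in which some adjacent variables $s_i$ and $s_{i+1}$ are set equal \cite[Chapter 5]{kp}. All these terms vanish, because $\tilde\varphi=0$ whenever two of its arguments coincide. This proves the proposition.

\section*{Appendix C}
This appendix proves Theorem \ref{converse}. Assume $\tau=\|\hat y\|_\tau=1$. We use two standard facts. First, $M$ real polynomials of degree at most $d$ in $n$ variables have at most $(8edM)^n$ sign vectors in $\{-,0,+\}^M$ \cite{pr,alon}. Second, a Hilbert-space-valued element $X$ of the Wiener chaos of orders at most $d$ satisfies $(\E|X|^4)^{1/4}\le3^{d/2}(\E|X|^2)^{1/2}$ \cite{janson}.

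Let $\Phi_i(x)$ be the output of the cascade on $[t_i,1]$ when it is restarted from the state $x$ at time $t_i$. We view it as a square-integrable function of time and of the later noise. By induction over the layers, $\Phi_i$ is a polynomial of degree at most $d$ in $x$. Its values therefore lie in a space of dimension $D\le(n+1)^d$.

Put $\theta=\delta/(2S)$ and $\Lambda=8\cdot3^d\sqrt S/\delta^2$. In orthonormal coordinates, cover the ball of radius $\Lambda$ in that space by a grid of mesh $\theta/\sqrt D$. The grid uses $M\le D(2\Lambda\sqrt D/\theta+3)$ hyperplanes. Classify the states $x$ with $\|\Phi_i(x)\|\le\Lambda$ by the position of $\Phi_i(x)$ relative to these hyperplanes, and choose one representative $x'$ from each class. Then $\|\Phi_i(x)-\Phi_i(x')\|\le\theta$. By the first fact, a representative can be named with $\lesssim n\log(nS/\delta)$ bits.

Let $y^{(i)}$ be the output obtained when the state is replaced by its representative at $t_1,\dots,t_i$. If the norm exceeds $\Lambda$ at one of these checkpoints, we call this an \emph{overflow} and leave the state unchanged. The later noise is independent of the state, so $\|y^{(i)}-y^{(i-1)}\|_\tau\le\theta$. Hence $\|y^{(i)}-\hat y\|_\tau\le\delta/2$ for all $i$.

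The state $x$ arriving at $t_i$ satisfies $\E\|\Phi_i(x)\|^2\le\|y^{(i-1)}\|_\tau^2\le4$. The event $O$ that some overflow occurs thus has probability at most $4S/\Lambda^2$.

The simulator stores the name of the representative and integrates the cascade within each step. After an overflow, it sets one extra bit and outputs zero. Pointwise, $|y_s-\hat y|\le|y^{(S-1)}-\hat y|+1_O|\hat y|$. By H\"older's inequality and the second fact,
\begin{align}
\|y_s-\hat y\|_\tau\le\delta/2+3^{d/2}(4S/\Lambda^2)^{1/4}=\delta.\nonumber
\end{align}

\end{document}
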